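# Exact Approximation Thresholds for Recoverable Robust Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the recoverable robust knapsack problem, a selection from $n$ items may be repaired by $k$ deletions and $\ell$ additions once a scenario is revealed. Büsing, Koster and Kutschka showed that for discrete scenarios no approximation ratio above $\ell/(\ell+1)$ is possible unless $\mathbf P=\mathbf{NP}$. We determine how far this bound can be strengthened for large recovery budgets and polynomially many scenarios.

If deletions are unlimited, the approximation threshold is exactly $1-1/e$. If additions are unlimited, it is exactly $3/4$. Both statements assume $\mathbf P\ne\mathbf{NP}$ and that the other budget is $\omega(\log n)$ and at most $n^{1-\gamma}$ for a constant $\gamma>0$. Under the Exponential Time Hypothesis they extend to $n/(\log n)^{1+\gamma}$.

If both budgets are (effectively) $o(n/\log n)$, no constant ratio is possible unless $\mathbf{FPT}=\mathbf{W[1]}$. This range is tight, since there is a polynomial-time approximation scheme when both budgets are $\Omega(n/\log n)$. All lower bounds hold even if the algorithm is compared only with the best solution that uses no recovery.

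**keywords:** recoverable robustness, knapsack, hardness of approximation, gain of recovery

## 1 Introduction

**Motivation** Recoverable robustness [13] lets a planner correct a decision after the data have become known. In the admission control model of Büsing, Koster and Kutschka [3], an operator may withdraw $k$ service promises and accept $\ell$ new customers. Their experiments measure the gain of recovery against the robust optimum, which has $k=\ell=0$.

An optimal plan can only benefit from recovery. An efficient algorithm, however, may be unable to reach even the robust optimum. We ask how much recovery it needs to break even, and what each of the two recovery actions achieves by itself.

**Related Results** For a fixed number of scenarios, the problem is solvable in pseudo-polynomial time [3]. For an unbounded number, the reduction in [3] excludes ratios above $\ell/(\ell+1)$, even without first stage profits. (We write ratios as numbers at most 1.) For $\ell=0$ this rules out any approximation, as for the max-min knapsack problem of Yu [18]. As $\ell$ grows, the bound tends to 1.

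Further lower bounds are inherited from packing problems. A scenario with 0-1 weights and capacity 0 allows at most $k$ items from a given set. Hence the strong inapproximability results of Chekuri and Khanna [5] apply for fixed $k$, and those of Doron-Arad, Kulik and Manurangsi [6] apply for $k=0$. Such constraints cease to be an obstacle when $k$ is much larger than the logarithm of the number of scenarios, because randomized rounding then succeeds [17]. Kasperski and Zieliński [12] proved that recoverable selection with discrete scenarios, a minimization problem, is not approximable. We know of no published matching bounds for the knapsack model with growing budgets.

Our reductions start from the results of Moshkovitz and Raz [16] and of Guruswami, Ren and Sandeep [8]. Testing all partitions of a label set follows Feige [7]. Codes were used for parameterized gap reductions in [10, 11], and instances of size $t\log M$ appear in [4]. Our algorithms use disjunctive programming [2] and pessimistic estimators [17]. The approximation scheme combines guessing in the style of Bădoiu, Har-Peled and Indyk [1] with the multiplicative updates of Littlestone [14].

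**Model and Notation** Let $N=\{1,\dots,n\}$ be a set of items and $\mathcal S$ a set of $r\ge1$ scenarios. We call the elements of $\mathcal S\cup\{0\}$ *stages*. Each stage $S$ has nonnegative integer weights $w^S$, profits $p^S$ and a capacity $c^S$.

**Definition 1.1** ($(k,\ell)$-rrKP [3]). A *$(k,\ell)$-solution* consists of a set $X\subseteq N$ with $w^0(X)\le c^0$ and, for each $S\in\mathcal S$, a recovery $Y^S\subseteq N$ with
$$w^S(Y^S)\le c^S,\qquad |X\setminus Y^S|\le k,\qquad |Y^S\setminus X|\le \ell .$$
Its profit is $p^0(X)+\min_{S\in\mathcal S}p^S(Y^S)$. The maximum profit is denoted by $\mathrm{OPT}(k,\ell)$.

A budget of $n$ imposes no restriction. Budgets given as functions of $n$ are assumed to be integer-valued and computable in polynomial time. The notation $o(n/\log n)$ includes a computable rate of convergence.

**Results** Table 1 summarizes our results for polynomially many scenarios. A threshold $\alpha$ means that every constant ratio below $\alpha$ is attainable in deterministic polynomial time, and none above $\alpha$ is.

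| deletions $k$ | additions $\ell$ | threshold | lower bound assumes |
|---|---|---|---|
| $n$ | $\omega(\log n)$, at most $n^{1-\gamma}$ | $1-1/e$ | $\mathbf P\neq\mathbf{NP}$ |
| $\omega(\log n)$, at most $n^{1-\gamma}$ | $n$ | $3/4$ | $\mathbf P\neq\mathbf{NP}$ |
| $o(n/\log n)$ | $o(n/\log n)$ | $0$ | $\mathbf{FPT}\ne\mathbf{W[1]}$ |
| $\Omega(n/\log n)$ | $\Omega(n/\log n)$ | $1$ | – |

Table 1: Approximation thresholds of the $(k,\ell)$-rrKP. Under the Exponential Time Hypothesis (ETH), $n^{1-\gamma}$ may be replaced by $n/(\log n)^{1+\gamma}$.

The lower bounds (Section 2) hold against $\mathrm{OPT}(0,0)$, whereas the algorithms (Section 3) compete with $\mathrm{OPT}(k,\ell)$. The table is therefore the same for both benchmarks. In particular, if $\mathbf{FPT}\ne\mathbf{W[1]}$, a common budget of order $n/\log n$ lets a polynomial-time algorithm reach 99% of the robust optimum, and any smaller order fails to guarantee 1%.

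## 2 Inapproximability of the $(k,\ell)$-rrKP

Let $d=d(n)$ be a budget and $\gamma>0$ a constant. We consider three hypotheses.

- **(H1)** $d\le n^{1-\gamma}$ and $\mathbf P\ne\mathbf{NP}$.
- **(H2)** $d\le n/(\log n)^{1+\gamma}$ and ETH holds. Then 3SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [9].
- **(H3)** $d=o(n/\log n)$ and $\mathbf{FPT}\ne\mathbf{W[1]}$.

All weights, profits and capacities not specified below are zero. We use rational data for readability. After scaling, every constructed instance has integer data bounded by a polynomial in $n$, and it has at most $n$ scenarios.

**One unlimited budget** A *label cover* instance consists of a biregular bipartite graph $(V,W,E)$, alphabets $\Sigma,\Sigma'$, and a map $\pi_f:\Sigma\to\Sigma'$ for each edge $f$. A labeling of $V$ by $\Sigma$ and of $W$ by $\Sigma'$ satisfies $f=vu$ if $\pi_f$ maps the label of $v$ to that of $u$.

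**Theorem 2.1** (Moshkovitz and Raz [16], see also [15]). *For every constant $\eta>0$, a 3SAT formula with $\nu$ clauses can be transformed in polynomial time into a label cover instance with $\nu^{1+o(1)}$ edges and alphabets of constant size, such that the following holds. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most $\eta|E|$ edges.*

Our first two reductions share a construction. For every $(v,a)\in V\times\Sigma$ there is a group $G_{v,a}$ of $T$ items. A *test* with $J$ colours consists of a vertex $u\in W$, a nonempty list $A$ of edges at $u$ (repetitions allowed), and a map $\varphi:\Sigma'\to\{1,\dots,J\}$. The *load* of colour $j$ in an item set $Y$ is
$$\xi_j(Y)=\frac1{|A|T}\sum_{f=vu\in A}\ \sum_{a:\,\varphi(\pi_f(a))=j}|Y\cap G_{v,a}| .$$
Loads are additive in $Y$, and one item contributes at most $1/T$ to $\sum_j\xi_j$. If $Y$ consists of the groups chosen by a labeling that satisfies all edges, then in every test one colour has load 1 and the others have load 0. We call it the *true colour* of the test.

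Each reduction uses polynomially many tests. Every test defines a scenario and has a constant number of *special items*, which have weight and profit zero in all other stages.

We choose $T$ as follows. Let $g=|V||\Sigma|$, let $g'$ be the total number of special items, and let $\zeta\in(0,1)$ be a constant. Take $n\ge2(g+g')$ with $d(n)\le\zeta n/(2g)$. Set $T=\lfloor (n-g')/g\rfloor\ge n/(2g)$ and add dummy items to reach exactly $n$ items. Then
$$d\le\zeta T. \tag{1}$$
Under (H1), $n$ can be polynomial in $\nu$. Under (H2), it suffices to have $\log n\ge(2g/\zeta)^{1/(1+\gamma)}$, so we can take $n=2^{o(\nu)}$. In both cases, deciding the formula in time polynomial in $n$ contradicts the hypothesis.

For a first stage solution $X$, put $x_{v,a}=|X\cap G_{v,a}|/T$ and $m_v=\sum_a x_{v,a}$.

**Lemma 2.2.** *Let the formula be unsatisfiable, and let $V'\subseteq V$ satisfy $m_v\le2$ for all $v\in V'$. For $u\in W$ and $b\in\Sigma'$ define*
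$$z_{u,b}=\sum_{f=vu,\ v\in V'}\ \sum_{a:\,\pi_f(a)=b}x_{v,a}.$$
*Then $\sum_u\max_b z_{u,b}\le2\eta|E|$.*

*Proof.* Label $v\in V'$ randomly so that each $a$ has probability at least $x_{v,a}/2$. Give $u$ a label maximizing $z_{u,b}$, and label the remaining vertices arbitrarily. The expected number of satisfied edges is at least $\frac12\sum_u\max_bz_{u,b}$. □

**Theorem 2.3.** *Assume (H1) or (H2), and let $\varepsilon>0$. No polynomial-time algorithm distinguishes $\mathrm{OPT}(0,0)\ge K$ from $\mathrm{OPT}(n,d)\le(1-1/e+\varepsilon)K$ for a given $K>0$, even if $p^0=0$.*

*Proof.* Fix $J\ge2$, $\eta>0$ and an integer $q>J/\eta^2$. Put $\tau_j=(1-1/J)^{J-j}$ for $j=0,\dots,J$. Since $\tau_i-\tau_{i-1}=\tau_i/J$,
$$\frac1J\sum_{i=1}^j\tau_i=\tau_j-\tau_0. \tag{2}$$

In the first stage every group item has weight 1, and $c^0=|V|T$. We use all tests with $J$ colours and $|A|=q$. The scenario of a test has capacity $c=3J^J$. The group items in a set $Y$ have total weight $\sum_jJ^j\xi_j(Y)$ and total profit $\sum_j\tau_j\xi_j(Y)$. For $j=1,\dots,J$ there is a special item of weight $c-J^j$ and profit $1-\tau_j$.

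If the formula is satisfiable, select the groups of a satisfying labeling and, for each test, the special item of its true colour. Every scenario then has weight $c$ and profit 1. Thus $\mathrm{OPT}(0,0)\ge1$.

Now let the formula be unsatisfiable and consider an $(n,d)$-solution. The first stage constraint gives $\sum_vm_v\le|V|$. Hence $V'=\{v:m_v\le2\}$ contains at least half of $V$, and the average of $m_v$ over $V'$ is at most 1. Let $E'_u$ be the set of edges between $u$ and $V'$. Regularity and Lemma 2.2 give
$$\sum_u\Big(\frac1J\sum_bz_{u,b}+\max_bz_{u,b}\Big)\le\Big(\frac1J+4\eta\Big)\sum_u|E'_u|.$$
Choose $u$ with $E'_u\neq\emptyset$ whose summand is at most $(1/J+4\eta)|E'_u|$. Assign the labels $b$ one by one to a colour whose current sum of values $z_{u,b}$ is smallest. This defines a map $\varphi$ in which every colour has sum at most $(1/J+4\eta)|E'_u|$.

Draw the $q$ entries of $A$ independently and uniformly from $E'_u$. Each $\xi_j(X)$ is an average of $q$ independent variables in $[0,2]$ with mean at most $1/J+4\eta$. Its variance is at most $1/q$. By Chebyshev's inequality and $J/(q\eta^2)<1$, some test satisfies
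$$\xi_j(X)\le1/J+5\eta\qquad\text{for all }j. \tag{3}$$

Let $Y$ be the recovery for this test. It contains at most one special item of the test. Suppose it contains the one of colour $j$. The capacity constraint gives $\sum_{i>j}\xi_i(Y)\le1/J$. By (1), additions contribute at most $\zeta$ to the total load. Using (2) and (3), the profit of $Y$ is at most
$$(1-\tau_j)+\frac1J+\sum_{i=1}^j\tau_i\Big(\frac1J+5\eta\Big)+\zeta\ \le\ 1-\tau_0+\frac1J+5J\eta+\zeta .$$
If $Y$ contains no special item of the test, the same estimate holds with $j=J$. Finally, $\tau_0\to1/e$ as $J\to\infty$. We choose $J$ large and then $\eta,\zeta$ small. □

With unlimited additions, the empty first stage solution earns the largest possible profit in every scenario. The next reduction therefore sets the first stage profit against the scenario profit.

**Theorem 2.4.** *Assume (H1) or (H2), and let $\varepsilon>0$. No polynomial-time algorithm distinguishes $\mathrm{OPT}(0,0)\ge K$ from $\mathrm{OPT}(d,n)\le(3/4+\varepsilon)K$ for a given $K>0$, even if $w^0=0$.*

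*Proof.* Every group item has first stage profit $1/(|V|T)$. We use all tests with two colours in which $A$ is a single edge or consists of all edges at $u$. The scenario of a test has capacity 2. The group items in $Y$ have weight $\xi_1(Y)+2\xi_2(Y)$ and profit $\xi_2(Y)$. There is one special item, of weight 1 and profit 1. In one further scenario, the only nonzero datum is a profit of 1 on a special item of its own. The minimum scenario profit is thus never larger than 1.

If the formula is satisfiable, select the groups of a satisfying labeling, the special items of all tests with true colour 1, and the special item of the further scenario. All capacities are respected and all stages have profit 1. Thus $\mathrm{OPT}(0,0)\ge2$.

Now let the formula be unsatisfiable and consider a $(d,n)$-solution. Its first stage profit is the average $\bar m$ of the numbers $m_v$. By (1), deletions remove a total load of at most $\zeta$. The tests with one edge and $\varphi\equiv2$ therefore give $m_v\le1+\zeta$ for all $v$. We apply Lemma 2.2 with $V'=V$. By averaging, there is a vertex $u$ for which
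$$m=\frac{\sum_bz_{u,b}}{\deg u}\qquad\text{and}\qquad\beta=\frac{\max_bz_{u,b}}{\deg u}$$
satisfy $m-\beta\ge\bar m-2\eta$. Note that $m\le1+\zeta$.

We claim that some scenario has profit at most $3/2-m+\beta+2\zeta$. If $m\le1/2+\zeta$, the further scenario does.

Otherwise let $A$ consist of all edges at $u$. Start with $\varphi\equiv1$ and switch the labels to colour 2 one at a time. The weight of the group items in $X$ is $m+\xi_2(X)$. It rises from $m\le1+2\zeta$ to $2m>1+2\zeta$ in steps of at most $\beta$. When it first exceeds $1+2\zeta$, we have
$$\xi_1(X)=m-\xi_2(X)\ge2m-1-2\zeta-\beta .$$
The recovery $Y$ for this test keeps group items of weight greater than 1, so the special item does not fit. Its profit is
$$\xi_2(Y)\le\frac{2-\xi_1(Y)}2\le\frac{2-\xi_1(X)+\zeta}2\le\frac32-m+\frac{3\zeta+\beta}2 .$$
This proves the claim. The total profit is at most $3/2+2\eta+2\zeta$, and we choose $\eta,\zeta$ small. □

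**Two limited budgets** To reach every budget $o(n/\log n)$, we use a different source problem. A *2CSP* has $t$ variables with finite domains. Each constraint lists the allowed pairs of values for two distinct variables. The instance is *$R$-list satisfiable* if each variable can be given a list of at most $R$ values such that every constraint allows some pair from its two lists.

**Theorem 2.5** (Guruswami, Ren and Sandeep [8]). *For every constant $R$, distinguishing satisfiable 2CSP instances from those that are not $R$-list satisfiable is $\mathbf{NP}$-hard, and it is $\mathbf{W[1]}$-hard with parameter $t$.*

**Theorem 2.6.** *Assume (H1) or (H3), and let $\rho$ be a positive integer. No polynomial-time algorithm distinguishes $\mathrm{OPT}(0,0)\ge K$ from $\mathrm{OPT}(d,d)<K/\rho$ for a given $K>0$, even if $p^0=w^0=0$.*

*Proof.* Let $R=16\rho$. Consider a 2CSP of size $M\ge2$ with variable set $V$, where $|V|=t$. Put $L=\lceil\log_2M\rceil$ and $q=16^R$.

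We first encode the values. At most $2^Lq^{L-L/(2R)}=2^{-L}q^L$ words in $\{1,\dots,q\}^L$ agree with a given word in more than $L/(2R)$ positions. A greedy choice thus yields $M$ words that pairwise agree in at most $L/(2R)$ positions. This takes polynomial time because $q$ is constant.

Let $U_v=\{v\}\times\{1,\dots,L\}\times\{1,\dots,q\}$ and $U=\bigcup_vU_v$. Using distinct words, we represent each value $a$ of $v$ by a set $C_v(a)\subseteq U_v$ of $L$ elements. For $Z\subseteq U$ define the list
$$\Lambda_v(Z)=\{a:|C_v(a)\cap Z|\ge L/2\}.$$
Any $R$ members of this list cover at least $RL/2-\binom R2L/(2R)>RL/4$ elements of $Z$. Consequently,
$$|Z\cap U_v|\le4\rho L\quad\Longrightarrow\quad|\Lambda_v(Z)|<R. \tag{4}$$

For each $i\in U$ we create a group $G_i$ of $T$ items and a special item $\ast_i$. Here $T>6q\rho d$ is fixed at the end of the proof. Put $K=LT$. There are three types of scenarios.

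1. For each $v\in V$: the items of the groups $G_i$ with $i\in U_v$ have weight 1 and profit 1. The capacity is $LT$.
2. For each $i\in U$: the items of $G_i$ have weight 1 and profit $L$, and $\ast_i$ has weight $T$ and profit $LT$. The capacity is $T$.
3. For each constraint on variables $u,v$ and each $Z\subseteq U_u\cup U_v$ such that $\Lambda_u(Z)\times\Lambda_v(Z)$ contains no allowed pair: the items of the groups $G_i$ with $i\in(U_u\cup U_v)\setminus Z$ have profit 2.

Let $(a_v)$ be a satisfying assignment. Select $G_i$ for $i\in\bigcup_vC_v(a_v)$, and select $\ast_i$ for all other $i$. The scenarios of the first two types are filled exactly and have profit $LT$. In a scenario of the third type, $a_u$ or $a_v$ is missing from its list. More than $L/2$ selected groups are then profitable, so the profit exceeds $LT$. Thus $\mathrm{OPT}(0,0)\ge K$.

Conversely, suppose that a $(d,d)$-solution has profit at least $K/\rho$. Let $Z=\{i:|X\cap G_i|>d\}$. For $i\in Z$, the recovery in the scenario of $i$ keeps an item of $G_i$ and hence cannot contain $\ast_i$. It must contain at least $T/\rho$ items of $G_i$, so
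$$|X\cap G_i|\ge T/\rho-d\ge T/(2\rho).$$
By the first type of scenarios, $X$ has at most $LT+d\le2LT$ items in the groups of $U_v$. Therefore $|Z\cap U_v|\le4\rho L$, and by (4) every list $\Lambda_v(Z)$ has fewer than $R$ values.

If these lists violated a constraint on $u,v$, then $Z\cap(U_u\cup U_v)$ would define a scenario of the third type. Its profit would be at most
$$2(2qLd+d)\le6qLd<K/\rho,$$
a contradiction. So the 2CSP is $R$-list satisfiable.

It remains to fix the size. The number of scenarios is $r\le t+tqL+M4^{qL}=M^{O(1)}$ and does not depend on $T$. Let $n$ be the least integer with $n\ge\max\{r,M\}$ and
$$n\ge tqL\,(6q\rho\,d(n)+2). \tag{5}$$
Set $T=\lfloor n/|U|\rfloor-1$ and fill up with dummy items. Under (H1), $n$ is polynomial in $M$. For (H3), note that $L\le2\log_2n$. Inequality (5) therefore holds for all $n\ge\max\{M,n_0(t)\}$, where $n_0$ is a computable function. Thus $n\le\max\{r,M,n_0(t)\}$, and time polynomial in $n$ is fixed-parameter time for the 2CSP. Theorem 2.5 completes the proof. □

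## 3 Matching Approximation Algorithms

Fix $0<\varepsilon\le1/2$ and put $s=\lceil12/\varepsilon\rceil$ and $\delta=1/s$. Constants and exponents in the running times may depend on $\varepsilon$. Given $k,\ell$ and a rational number $d\ge80s^2\ln(2r)$, we define
$$k'=(1-\delta)k+d,\qquad\ell'=(1-\delta)\ell+d,\qquad h=d/10 .$$
Then $h\ge2s^2\ln(8r+8)\ge8s$. We identify sets with their incidence vectors and write $\|z\|_+=\sum_i\max\{z_i,0\}$.

Fix an optimal $(k,\ell)$-solution with first stage set $X^*$. We guess lower bounds $K^0$ on its first stage profit and $K^1$ on its minimum scenario profit, with
$$K^0+K^1\ge(1-\delta)\,\mathrm{OPT}(k,\ell). \tag{6}$$
It suffices to try 0 and polynomially many powers of $1+\delta$, and to return the best solution found. We analyze the correct guess and set $K^S=K^1$ for $S\in\mathcal S$.

**Options** Consider one stage and omit its superscript. An item is *big* if $p_i>\delta K$. Let $\tilde p$ be obtained from $p$ by setting the profits of big items to zero. For $j=0,\dots,s$, let $B_j$ be a lightest set of at most $s$ big items with $p(B_j)\ge j\delta K$, found by enumeration. Define
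$$c_j=c-w(B_j),\qquad K_j=\max\{0,\ (1-(j+1)\delta)K\},$$
$$Q_j=\{y\in[0,1]^N:\ w\cdot y\le c_j,\ \tilde p\cdot y\ge K_j\}.$$
We call $j$ an *option* if $B_j$ exists and $Q_j\neq\emptyset$. Every option satisfies
$$K_j\le(1-\delta)K\le p(B_j)+K_j. \tag{7}$$

Put $(k^S,\ell^S)=(k,\ell)$ for scenarios and $(k^0,\ell^0)=(0,0)$. For an option $j$ of stage $S$, let
$$P_j^S=\{z\in[0,1]^N:\ \text{some }y\in Q_j^S\text{ has }\|z-y\|_+\le k^S+s,\ \|y-z\|_+\le\ell^S\}.$$
This polytope has a linear description of polynomial size with auxiliary variables.

**Lemma 3.1.** *Every stage $S$ has an option $j$ with $X^*\in P_j^S$.*

*Proof.* Let $Y$ be the set that the optimal solution uses in this stage. If $Y$ has at least $s$ big items, let $B$ consist of $s$ of them and put $j=s$. Otherwise let $B$ contain all big items of $Y$, and let $j\le s$ be maximal with $p(B)\ge j\delta K$. In both cases $B_j$ exists and $w(B_j)\le w(B)$.

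If $j=s$, then $K_j=0$. If $j<s$, then $\tilde p(Y)\ge K-p(B)\ge(1-(j+1)\delta)K$. Hence $y=Y\setminus B$ lies in $Q_j$. Since $|B|\le s$, it shows that $X^*\in P_j^S$. □

**Rounding** We use the following form of the method of pessimistic estimators [17].

**Lemma 3.2.** *Let $u\in[0,1]^N$, and let $m$ functions $F(x)=f_0+\sum_if_i(x_i)$ be given, where $f_0\ge0$ and each $f_i:[0,1]\to[0,b_F]$ is affine. For rational data, one can find in polynomial time a vector $\chi\in\{0,1\}^N$ such that every $F$ satisfies*
$$|F(\chi)-F(u)|\le\delta F(u)+2s\,b_F\ln(2m).$$

*Proof.* We may assume $f_0=0$ and $b_F=1$. The function
$$\Psi(x)=\sum_F\sum_{\sigma=\pm1}\prod_i\frac{1+\sigma\delta f_i(x_i)}{1+\sigma\delta f_i(u_i)}$$
is affine in each coordinate, and $\Psi(u)=2m$. Round the coordinates successively without increasing $\Psi$. Each product is positive and therefore at most $2m$ at the end. Take logarithms and use $t/(1+t)\le\ln(1+t)\le t$ for $|t|\le\delta$. This gives
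$$(1-\delta)\big(F(u)-s\ln(2m)\big)\le F(\chi)\le(1+\delta)\big(F(u)+s\ln(2m)\big).\qquad\square$$

**Lemma 3.3.** *Let $1-1/e\le\alpha\le1$ and $a,b\ge0$. Put $(a^S,b^S)=(a,b)$ for scenarios and $(a^0,b^0)=(0,0)$. Suppose we are given $x\in[0,1]^N$ and, for every stage $S$, an option $j$ and a vector $y\in[0,1]^N$ with*
$$w\cdot y\le c_j,\qquad p(B_j)+\tilde p\cdot y\ge\alpha(1-\delta)K^S, \tag{8}$$
$$\|(1-\delta)x-y\|_+\le a^S+h,\qquad\|y-(1+\delta)x\|_+\le b^S+h. \tag{9}$$
*Then a $((1-\delta)a+d,\ (1-\delta)b+d)$-solution with profit at least $(\alpha-\varepsilon)\mathrm{OPT}(k,\ell)$ can be computed in polynomial time.*

*Proof.* Put $\lambda=1-2\delta$ and $u=\lambda(1-\delta)x$. For a fixed stage, let $v_i$ be the point of the interval $[\lambda\frac{1-\delta}{1+\delta}y_i,\ \lambda y_i]$ closest to $u_i$. By (8) and (9),
$$\|u-v\|_+\le\lambda(a^S+h),\qquad\|v-u\|_+\le\lambda(b^S+h),$$
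$$w\cdot v\le\lambda c_j,\qquad\tilde p\cdot v\ge(1-4\delta)\,\tilde p\cdot y .$$
Let $H$ be the set of items with $w_i>c_j/h$ or $\tilde p_i>(\tilde p\cdot v)/h$. Then $\sum_{i\in H}v_i\le2h$. This also holds if $c_j=0$ or $\tilde p\cdot v=0$, since the items concerned then have $v_i=0$.

We define affine maps $\psi_i:[0,1]\to[0,1]$ with $\psi_i(u_i)=v_i$ by
$$\psi_i(t)=\begin{cases}v_i&i\in H,\\ t\,v_i/u_i&i\notin H,\ v_i<u_i,\\ 1-(1-t)\dfrac{1-v_i}{1-u_i}&i\notin H,\ v_i\ge u_i.\end{cases}$$
They assign a fractional recovery to each 0-1 vector $z$. Its deletions, additions, weight and profit are
$$F_1(z)=\sum_iz_i(1-\psi_i(1)),\qquad F_2(z)=\sum_i(1-z_i)\psi_i(0),$$
$$F_3(z)=\sum_iw_i\psi_i(z_i),\qquad F_4(z)=\sum_i\tilde p_i\psi_i(z_i).$$
An item outside $H$ contributes exactly $\max\{u_i-v_i,0\}$ to $F_1(u)$ and $\max\{v_i-u_i,0\}$ to $F_2(u)$. An item in $H$ contributes at most $v_i$ more to each. Moreover, $F_3(u)=w\cdot v$ and $F_4(u)=\tilde p\cdot v$.

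Apply Lemma 3.2 to the $4(r+1)$ functions of all stages together. The items of $H$ contribute only constants to $F_3$ and $F_4$, so we can take $b_F=1,\ 1,\ c_j/h,\ (\tilde p\cdot v)/h$, respectively. Since $2s\ln(8r+8)\le\delta h$ and $(1+\delta)\lambda\le1-\delta$, we obtain one set $\chi$ such that in every stage
$$F_1(\chi)\le(1-\delta)a^S+4h,\qquad F_2(\chi)\le(1-\delta)b^S+4h,$$
$$F_3(\chi)\le c_j,\qquad F_4(\chi)\ge(1-6\delta)\,\tilde p\cdot y .$$

For each stage, consider the polytope of all $z\in[0,1]^N$ with
$$\sum_{i\in\chi}(1-z_i)\le F_1(\chi),\qquad\sum_{i\notin\chi}z_i\le F_2(\chi),\qquad w\cdot z\le c_j,\qquad\tilde p\cdot z\ge F_4(\chi).$$
It contains $(\psi_i(\chi_i))_i$, and its vertices have at most four fractional coordinates. Round a vertex down and take the union with $B_j$. The resulting set $Y^S$ has weight at most $c^S$. Since $\tilde p$ vanishes on $B_j$, its profit is at least
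$$p(B_j)+(1-6\delta)\,\tilde p\cdot y-4\delta K^S\ge(\alpha-11\delta)K^S .$$
Rounding down costs at most 4 deletions, and $B_j$ costs at most $s$ additions. Hence
$$|\chi\setminus Y^S|\le(1-\delta)a^S+5h,\qquad|Y^S\setminus\chi|\le(1-\delta)b^S+5h .$$
Set $X=Y^0$. The budget bounds follow from the triangle inequality and $d=10h$. The profit bound follows from (6) and $12\delta\le\varepsilon$. □

**One unlimited budget** A linear program can mix the options of a scenario, but a recovery must commit to one. The next lemma bounds the cost of committing. It produces exactly the constants of Theorems 2.3 and 2.4.

**Lemma 3.4.** *Let $\bar y=\sum_j\mu_jy_j$ be a given convex combination of points $y_j\in Q_j$, and let $\bar K\ge\max_jK_j$. In polynomial time one can find*

*(a) an option $j$ and $0\le y\le\bar y$ with $w\cdot y\le c_j$ and $\tilde p\cdot y\ge K_j-\bar K/e$;*

*(b) an option $j$ and $\frac34\bar y\le y\le1$ with $w\cdot y\le c_j$ and $\tilde p\cdot y\ge K_j-\bar K/4$.*

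*Proof.* Discard the options with $\mu_j=0$. If $\bar K=0$, take $y=\bar y$ and an option with maximum $c_j$. Otherwise scale the profits so that $\bar K=1$.

(a) Renumber the options so that $c_1\le\dots\le c_m$. For option $j$ we try $y=\sum_{i\le j}\mu_iy_i$, which has weight at most $c_j$. Put $D_j=1/e+\sum_{i\le j}\mu_iK_i$. If all candidates fail, then $K_j>D_j$ for every $j$. Hence
$$D_{j-1}=D_j-\mu_jK_j<(1-\mu_j)D_j\le e^{-\mu_j}D_j .$$
This gives $K_m>D_m>eD_0=1$, a contradiction. So a candidate maximizing $\tilde p\cdot y-K_j$ works.

(b) If all $c_j$ vanish, take the coordinatewise maximum of the $y_j$. Otherwise scale the weights so that $\sum_j\mu_jc_j=1$. Let
$$A=\{j:c_j\ge\tfrac34\},\qquad\mu=\sum_{j\in A}\mu_j>0,\qquad L=\sum_{j\notin A}\mu_jc_j\le\tfrac34(1-\mu).$$
Choose $i\in A$ minimizing $\sigma=K_i/c_i$, and put
$$\theta=1-\frac3{4c_i},\qquad\kappa=\min\Big\{1,\frac1{\mu c_i}\Big\},\qquad z=\theta y_i+\frac34\kappa\sum_{j\in A}\mu_jy_j .$$
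The coefficients in $z$ are nonnegative and sum to at most 1, so $z\in[0,1]^N$. Let $y$ be the coordinatewise maximum of $z$ and $\frac34\bar y$. Since $y\le\theta y_i+\frac34\bar y$, its weight is at most $\theta c_i+\frac34=c_i$. Since $K_j\ge\sigma c_j$ for $j\in A$,
$$\tilde p\cdot y\ge\theta K_i+\tfrac34\kappa\sigma(1-L)=K_i-\Delta,\qquad\text{where }\Delta=\tfrac34\sigma\big(1-\kappa(1-L)\big).$$

If $\kappa=1$, we use $\sigma(1-L)\le\sum_{j\in A}\mu_jK_j\le\mu\le1-\frac43L$ to obtain
$$\Delta=\tfrac34\sigma L\le\frac{L(3/4-L)}{1-L}=\frac14-\frac{(2L-1)^2}{4(1-L)}\le\frac14 .$$
If $\kappa<1$, then $c_i>1$ and $\kappa(1-L)\ge\kappa\mu=1/c_i$. As $\sigma\le1/c_i$, we get $\Delta\le\frac3{4c_i}(1-\frac1{c_i})\le\frac3{16}$. □

**Theorem 3.5.** *For $d\ge80s^2\ln(2r)$, one can compute in polynomial time*

*(a) an $(n,\ell')$-solution with profit at least $(1-1/e-\varepsilon)\,\mathrm{OPT}(k,\ell)$;*

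*(b) a $(k',n)$-solution with profit at least $(3/4-\varepsilon)\,\mathrm{OPT}(k,\ell)$.*

*Proof.* For each first stage option $j$, look for $x\in P_j^0$, a corresponding $y^0\in Q_j^0$, and points $\bar y^S\in\operatorname{conv}\bigcup_iQ_i^S$ with
$$\|x-\bar y^S\|_+\le k+s,\qquad\|\bar y^S-x\|_+\le\ell\qquad(S\in\mathcal S).$$
This is a linear program of polynomial size, and it also provides the convex combinations [2]. By Lemma 3.1 it is feasible for some $j$.

For (a), apply Lemma 3.4(a) in every scenario with $\bar K=(1-\delta)K^S$. By (7), condition (8) holds with $\alpha=1-1/e$. Since $y\le\bar y^S$, condition (9) holds with $(a,b)=(n,\ell)$.

For (b), apply Lemma 3.4(b) and replace $x$ and $y^0$ by $\frac34x$ and $\frac34y^0$. Then (8) holds with $\alpha=3/4$. Since $y\ge\frac34\bar y^S$, condition (9) holds with $(a,b)=(k,n)$.

In both cases Lemma 3.3 yields the solution. □

**Two limited budgets** Trying all combinations of options would take time exponential in $r$. We show that $O(n/d)$ guesses are enough.

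**Theorem 3.6.** *For $d\ge80s^2\ln(2r)$, a $(k',\ell')$-solution with profit at least $(1-\varepsilon)\,\mathrm{OPT}(k,\ell)$ can be computed in time $2^{O(n/d)}$ times a polynomial in the input size.*

*Proof.* For $x,z\in[0,1]^N$ let
$$D_x(z)=\sum_i\max\{|z_i-x_i|-\delta x_i,\ 0\}=\max_{g\in[-1,1]^N}\Big(g\cdot(z-x)-\delta\sum_i|g_i|x_i\Big).$$
We say that $x$ *serves* stage $S$ if $D_x(z)\le h/2$ for some option $j$ and some $z\in P_j^S$. This can be tested by linear programming. Such a point $z$ satisfies
$$\|(1-\delta)x-z\|_+\le h/2,\qquad\|z-(1+\delta)x\|_+\le h/2 .$$
If $x$ serves all stages, the corresponding points $y\in Q_j^S$ thus satisfy (8) and (9) with $\alpha=1$ and $(a,b)=(k,\ell)$. Lemma 3.3 then gives the solution.

We search for such an $x$ in a tree with root $(1,\dots,1)$. If a node $x$ does not serve all stages, choose one stage $S$ that it does not serve. For each option $j$ of $S$, the minimax theorem gives $g\in[-1,1]^N$ with
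$$g\cdot(z-x)-\delta\sum_i|g_i|x_i>h/2\qquad\text{for all }z\in P_j^S. \tag{10}$$
The vector $g$ is computed by linear programming duality. The child for option $j$ has coordinates
$$\min\Big\{1,\ \frac{x_i}{1-\delta g_i/2}\Big\},$$
rounded up to multiples of $1/n$. All nodes therefore lie in $\{1/n,2/n,\dots,1\}^N$, and each is processed in polynomial time.

Consider the potential
$$\Phi(x)=\sum_{i\in N}x_i-\sum_{i\in X^*}(1+\ln x_i).$$
It is nonnegative, and it is at most $n$ at the root. By Lemma 3.1, at every branching some option has $X^*\in P_j^S$. We follow the corresponding child.

For $|t|\le1/2$ we have $1/(1-t)\le1+t+2t^2$ and $\ln(1-t)\le-t$. By (10), the division by $1-\delta g_i/2$ changes $\Phi$ by at most
$$\frac\delta2\,g\cdot(x-X^*)+\frac{\delta^2}2\sum_ig_i^2x_i<-\frac{\delta h}4 .$$
Capping at 1 does not increase $\Phi$, and rounding up increases it by at most 1. Since $\delta h\ge8$, the potential drops by at least $\delta h/8$.

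Hence a node serving all stages occurs at depth at most $8sn/h=80sn/d$. We explore the tree to this depth. Each node has at most $s+1$ children, which gives the running time. □

**Corollary 3.7.** *For polynomially many scenarios and under the assumptions stated there, the thresholds in Table 1 hold, both against $\mathrm{OPT}(k,\ell)$ and against $\mathrm{OPT}(0,0)$.*

*Proof.* The lower bounds follow from Theorems 2.3, 2.4 and 2.6, using $\mathrm{OPT}(0,0)\le\mathrm{OPT}(k,\ell)$. For the third row take $d=\max\{k,\ell\}$.

For the first two rows apply Theorem 3.5 with $d=\delta\ell$ and $d=\delta k$, respectively. For the last row apply Theorem 3.6 with $d=\delta\min\{k,\ell\}$, so that $n/d=O(\log n)$. In each case the solution respects the original budgets. The condition $d\ge80s^2\ln(2r)$ holds for all large $n$, and the remaining instances are solved by enumeration. □

## 4 Conclusion

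Under the stated complexity assumptions and for polynomially many scenarios, the bound $\ell/(\ell+1)$ of [3] can be lowered to zero for all budgets $o(n/\log n)$. For budgets $\Omega(n/\log n)$ it cannot be replaced by any constant below 1. Lifting the limit on one recovery action gives the thresholds $1-1/e$ and $3/4$, in the ranges of Table 1. Neither action can therefore fully substitute for the other in an efficient algorithm.

Two cases remain open. We have not extended the lower bounds $1-1/e$ and $3/4$ from $n/(\log n)^{1+\gamma}$ to all budgets $o(n/\log n)$. We also do not know whether these ratios remain attainable when the unlimited budget is reduced to $\Theta(n/\log n)$.
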